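# Distributed Low-Rank Representation on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Representation (LRR) segments data into subspaces by solving a convex program that couples all the data points. Its divide-and-conquer version is proved correct only for noiseless, incoherent, independent subspaces with few outliers. We show that the program can be distributed on every input. For any $m\times n$ matrix, any regularization parameter and any division of the columns, one message from each machine yields a $(1+\varepsilon)$-optimal solution. A message consists of $\tilde O(m/\varepsilon^2)$ weighted columns. If the coordinator holds the dictionary, the number of vectors sent is nearly linear in an effective rank instead. We also solve LRR deterministically in $\tilde O(1/\varepsilon^2)$ rounds of matrix operations, with no polynomial dependence on dimension, rank or conditioning in the number of rounds. Together these results give running time $\tilde O(\mathrm{nnz}(M)+m^\omega)$ at any fixed accuracy. In contrast, nuclear norm programs with general convex losses require nearly $\sqrt t$ rounds on $t$ machines.

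## 1 Introduction

Collections of face images, motion trajectories and video features are often modeled by a union of subspaces. A widely used way to find these subspaces is the *low-rank representation* (LRR) program of Liu, Lin and Yu [2]:
$$
\mathrm{OPT}=\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_{2,1}\quad\text{subject to}\quad M=MZ+S. \tag{1}
$$
The columns of $M\in\mathbb R^{m\times n}$ are the data points. The matrix $S$ absorbs corruption, and $Z$ supplies affinities for clustering or label propagation.

Solvers for (1) perform a long sequence of singular value decompositions [2, 5]. The usual worst-case bounds on its length involve Frobenius norms of primal and dual solutions, and can grow polynomially with the dimensions. Talwalkar, Mackey, Mu, Chang and Jordan [1], building on [4], proposed to solve random blocks of columns separately. They proved that their algorithm, DFC-LRR, recovers the correct row space under the sufficient conditions known for LRR [3]. They also observed that it works on real data that violate those conditions.

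This leaves open whether the program itself can be distributed, whatever the data. Later online and sketched methods [6, 7, 9] guarantee stationarity, small representation error, or recovery under a data model. We know of none that approximates the optimum of (1) to a prescribed relative error on all inputs. We make three contributions.

**Algorithms:** We give a divide-and-conquer scheme in which each machine sends one short summary. We also give a solver that alternately shrinks singular values and column norms. The solver handles any dictionary, so it also covers Outlier Pursuit [8].

**Analysis:** Both algorithms return $(1+\varepsilon)$-optimal solutions for every $M$ and $\lambda$. The summary size is nearly linear in the dimension or in an effective rank. The solver's iteration count is polylogarithmic at fixed accuracy.

**Limits:** The authors of [1] suggest extending divide-and-conquer to other convex formulations. We prove that convexity alone does not permit this: general losses need polynomially many rounds.

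Section 2 describes the algorithms, Section 3 states their guarantees, and Section 4 gives the lower bound. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_j$ for column $j$ of $X$, and $X^+$ for the pseudoinverse. The singular values of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We assume $n\ge2$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\log(mn/\varepsilon)$. We use exact real arithmetic. An $m\times m$ product, pseudoinverse or symmetric eigendecomposition is charged $\tilde O(m^\omega)$ operations, where $\omega$ is the matrix multiplication exponent.

## 2 Divide-and-Conquer on Arbitrary Data

### 2.1 LRR as the Search for a Model

Replacing $M$ by $\lambda M$, we may take $\lambda=1$. Our subproblems have a dictionary $D$, observations $X$ and positive column weights:
$$
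\min_{Z,S}\ \|Z\|_*+\sum_j\lambda_j\|s_j\|\quad\text{subject to}\quad X=DZ+S. \tag{2}
$$
The dual of (2) maximizes $\langle Q,X\rangle$ subject to $\|D^\top Q\|\le1$ and $\|q_j\|\le\lambda_j$.

A *model* for $D$ is a positive semidefinite matrix $K$ whose range lies in that of $D$. Define
$$
h_K(x)=\max_{\|q\|\le1}\ \langle q,x\rangle-\tfrac12q^\top Kq,\qquad
\nu(K)=\operatorname{tr}\big((DD^\top)^+K\big).
$$
For $D=M$, the variational form of the nuclear norm [10] gives
$$
\mathrm{OPT}=\min_K F(K),\qquad F(K)=\tfrac12\nu(K)+\sum_jh_K(m_j).
$$
Once $K$ is known, each column can be cleaned on its own. We will show that
$$
h_K(x)=\frac12\int_0^\infty\min\{1,\|(K+aI)^{-1}x\|^2\}\,da. \tag{3}
$$
A summary that preserves all sums of capped quadratic forms therefore preserves the loss of every model.

### 2.2 Divide, Sparsify, Combine

**D step - Divide the columns:** Any division is allowed.

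**S step - Sparsify each block in parallel:** A set $B$ of vectors *covers* $x$ if $x=\sum_{i\in B}c_ix_i$ with $\|c\|\le2$. A *layer* is a subset of the active vectors that covers all the others. Initially all vectors are active, with weight one. Repeat the following until none is active, with $k=\Theta(\varepsilon^{-2}\log^5n)$.

1. Remove $k$ layers in succession, and output them at the current weight.
2. Keep each remaining vector independently with probability $1/2$, and double the weight.

**C step - Combine the summaries:** The coordinator receives vectors $x_j$ with weights $w_j$. It solves (2) with observations $\sqrt{w_j}\,x_j$ and $\lambda_j=\sqrt{w_j}$, and broadcasts
$$
\hat K=D(ZZ^\top)^{1/2}D^\top.
$$
Each machine computes $l_j=\hat Kq_j$, where $q_j$ attains $h_{\hat K}(m_j)$. The output is $(M^+L,\ M-L)$, with the first matrix kept in factored form.

There are two versions. In the *plain* version, the $x_j$ are original columns and the coordinator takes $D=X$.

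In the *reduced* version, the coordinator uses the full dictionary, as the subproblems of [1] do. Knowing $MM^\top$ is enough. Before sparsifying, each machine finds a small subspace $V$ (Appendix A.3) and replaces its columns by
$$
\tilde m_j=\big(P_Vm_j,\ \operatorname{dist}(m_j,V)\big)\in\mathbb R^{m+1}.
$$
The dictionary $M$ is padded with a zero row.

### 2.3 Solving by Alternating Clipping

The core of our solver treats the dictionary $D=I$.

> **Clip**$(R;\lambda_1,\dots,\lambda_n)$
>
> Set $\kappa=\min(1,\min_j\lambda_j)$, $R_0=R$, $\mu_0=\|R\|_F/\kappa$, $A_0=I$, $E_0=I$.
>
> For $i=0,\dots,\tau-1$:
> 1. Set $\mu_{i+1}=2\mu_i/3$ and $B=I-R_iR_i^\top/(3\mu_i^2)$.
> 2. Let $E$ be diagonal with $E_{jj}=\min\{1,\lambda_j\mu_{i+1}/\|(BR_i)_j\|\}$.
> 3. Set $R_{i+1}=BR_iE$, $A_{i+1}=BA_i$ and $E_{i+1}=E_iE$.
>
> Return $Q=\sum_{i<\tau}A_i^\top R_iE_i/\mu_i$, together with the removed parts of $R$.

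Left multiplication by a contraction increases neither the spectral norm nor any column norm. The same holds for shrinking columns. Thus neither step undoes the other, and logarithmically many steps give a logarithmic approximation. To reach accuracy $1+\varepsilon$, we apply Clip to residuals, separately in each band of singular values of the dictionary.

## 3 Theoretical Analysis

### 3.1 From Conditions to a Parameter

The guarantee of [1] assumes clean data of rank $r$ and coherence $\mu$, and outliers whose span meets the clean span only at zero. The outlier fraction $\gamma$ must be below a threshold $\gamma^*\le1/(\mu r)$. Blocks must then contain at least $c\,r\mu\log(4n/\delta)/(\gamma^*-\gamma)^2$ columns. We replace these conditions by a quantity defined for every input.

**Definition (Effective rank).** For the original, unscaled instance of (1), let
$$
d=\min_{k\ge1}\ \big(k+n\lambda^2\sigma_k^2\big).
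$$

Always $d\le1+\operatorname{rank}M$. At the value $\lambda=3/(7\|M\|\sqrt{\gamma^*n})$ prescribed by [3], we have $d\le1+9/(49\gamma^*)$, whether or not the recovery conditions hold.

### 3.2 Guarantees for Every Input

**Theorem 1 (One message per machine).** *Fix any $M$, $\lambda>0$, $\varepsilon\in(0,1/2)$ and division of the columns. With probability at least $1-1/n$, either version of the algorithm in Section 2.2 returns a feasible pair for (1) of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*(a) In the plain version, each machine sends $O(\varepsilon^{-2}m\log^7n)$ weighted columns. On one machine, $\hat K$ is computed in $\tilde O(\varepsilon^{-2}\mathrm{nnz}(M)+\varepsilon^{-4}m^\omega)$ operations.*

*(b) In the reduced version, given $d$, each machine sends $O(\varepsilon^{-5}d\log^8(n/\varepsilon))$ weighted vectors. The broadcast model can be taken to have rank $O(d/\varepsilon)$.*

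Any upper bound on $d$ can be used in its place. In the regime of [1] and at fixed accuracy, part (b) is nearly linear in $1/\gamma^*$, whereas the block size above is at least of order $\mu r/\gamma^{*2}$.

For large $\lambda$, the optimum of (1) equals $\operatorname{rank}M$. At fixed accuracy and rank of order $m$, the time in part (a) matches that of the fastest known rank algorithms [23], up to logarithms.

**Theorem 2 (Polylogarithmically many rounds).** *Consider (2) with $X\in\mathbb R^{m\times n}$, and let $N\ge\max\{m+n,\ \max_j\lambda_j/\min_j\lambda_j\}$. For any division of the columns, a deterministic algorithm finds feasible primal and dual solutions whose values are within a factor $1+\varepsilon$ in*
$$
O\big(\varepsilon^{-2}\log^6(N/\varepsilon)\big)
$$
*rounds. After $DD^\top$ is formed, each round sums one $m\times m$ matrix and $O(\log N)$ scalars across machines, and takes $\tilde O((m+n)m^{\omega-1})$ operations when run on one machine.*

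Thus (1) costs at most $\tilde O(\varepsilon^{-2})$ SVD-sized operations on every input. The number of rounds does not depend on $\lambda$, the singular values of $M$, or the number of machines.

These guarantees concern the objective, and do not assert exact row space recovery. They do imply stable recovery when the dual certificate of [1, 3] has a margin. Let $T$ be the tangent space at an optimal $Z$. Suppose an optimal dual $Q$ has $\|\mathcal P_{T^\perp}(M^\top Q)\|\le1-\theta$, and $\|q_j\|\le(1-\theta)\lambda$ on clean columns. Expanding the duality gap shows that our output satisfies
$$
\|\mathcal P_{T^\perp}Z\|_*+\lambda\sum_{j\text{ clean}}\|s_j\|\le\varepsilon\,\mathrm{OPT}/\theta.
$$

The closest precedents for Theorem 1 are coresets for rank-constrained subspace approximation [11, 12] and sparsifiers for scalar robust losses [13, 14]. The extra coordinate in the reduced version is due to Sohler and Woodruff [11]. Removing layers and then halving follows [15, 16], and the chaining argument follows [17]. Our proof adds identity (3) and a bound for all capped quadratic forms that is independent of their scale.

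For Theorem 2, boosting a coarse dual solver follows Sherman [19] and Zuzic [20]. The new ingredient is the coarse solver. Its first step is the classical Newton–Schulz polynomial, and decreasing thresholds were used under incoherence in [25]. Polylogarithmic iteration bounds are known for positive semidefinite packing programs [22], but (1) is not given in that form.

## 4 A Limit for General Losses

Suppose machine $i$ holds a convex loss $f_i\ge0$ and must output block $Z_i$ of a minimizer of
$$
\|[Z_1,\dots,Z_t]\|_*+\sum_{i=1}^tf_i(Z_i). \tag{4}
$$
In each round, all machines simultaneously broadcast at most $b$ bits. Local computation is unrestricted.

**Theorem 3.** *Let $\Gamma\ge1$. A randomized protocol that finds a $\Gamma$-approximate solution of every instance of (4) with probability at least $2/3$ needs at least*
$$
\frac{c\sqrt t}{\Gamma\log(tb)}-2
$$
*rounds, for an absolute constant $c>0$. This holds for matrices whose dimensions are polynomial in $t$.*

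The hard losses are maxima of exponentially many affine functions. The theorem rules out methods that treat the loss as a black box. It does not rule out methods tailored to a particular formulation.

## 5 Conclusion

LRR can be approximated on arbitrary data with one short message per machine, or with polylogarithmically many rounds of matrix operations. Both results use the Euclidean structure of the column penalty, and Theorem 3 shows that some structure is necessary. We have not optimized the logarithmic factors, analyzed rounding errors or run experiments. Entrywise penalties and nonnegativity constraints remain open.

## A Proof of Theorem 1

We use Theorem 2 and three lemmas, concerning models, sparsification and dimension reduction. Throughout, $\lambda=1$.

### A.1 Analysis of Models

**Lemma 4.** *Identity (3) holds. Moreover, suppose (2) has observations $\sqrt{w_j}\,x_j$ and weights $\lambda_j=\sqrt{w_j}$. Put $F_w(K)=\nu(K)/2+\sum_jw_jh_K(x_j)$.*

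*(i) If $(Z,S)$ is feasible, then $F_w\big(D(ZZ^\top)^{1/2}D^\top\big)$ is at most its cost.*

*(ii) Let $K$ be a model, let $q_j$ attain $h_K(x_j)$, and let $Q$ have columns $\sqrt{w_j}\,q_j$. Then $(D^+KQ,\ X-KQ)$ is feasible and costs at most $F_w(K)$.*

*Proof.* A maximizer $q$ for $h_K(x)$ satisfies $x=(K+\alpha I)q$, where $\alpha\ge0$ and $\alpha(1-\|q\|)=0$. Hence
$$
h_K(x)=\tfrac12q^\top Kq+\alpha,\qquad\|x-Kq\|=\alpha. \tag{5}
$$
The norm $\|(K+aI)^{-1}x\|$ is at least one for $0<a<\alpha$, and at most one for $a>\alpha$. Integrating in an eigenbasis of $K$, the integral in (3) equals $\alpha+q^\top(K+\alpha I)q=2h_K(x)$.

For (i), put $W=(ZZ^\top)^{1/2}$ and $K=DWD^\top$. Then $\nu(K)\le\operatorname{tr}W=\|Z\|_*$. For $\|q\|\le1$ and $y=\sqrt{w_j}D^\top q$,
$$
w_j\big(\langle q,x_j\rangle-\tfrac12q^\top Kq\big)
=\lambda_j\langle q,s_j\rangle+\langle y,z_j\rangle-\tfrac12y^\top Wy
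\le\lambda_j\|s_j\|+\tfrac12z_j^\top W^+z_j.
$$
Sum over $j$, using $\sum_jz_j^\top W^+z_j=\|Z\|_*$.

For (ii), the range condition gives feasibility. Also
$$
\|D^+KQ\|_*\le\|D^+K^{1/2}\|_F\|K^{1/2}Q\|_F
\le\tfrac12\nu(K)+\tfrac12\sum_jw_jq_j^\top Kq_j.
$$
Add the column penalties and use (5). ∎

### A.2 Analysis of Sparsification

**Lemma 5.** *Apply the S step to at most $n$ vectors in a space of dimension $m$. With probability at least $1-n^{-2}$, it outputs $O(\varepsilon^{-2}m\log^7n)$ of them, with weights in $[1,n^{O(1)}]$, such that for every matrix $A$,*
$$
\sum_jw_j\min\{1,\|Ax_j\|^2\}=(1\pm\varepsilon)\sum_j\min\{1,\|Ax_j\|^2\}.
$$
*It takes $\tilde O(\varepsilon^{-2}(\mathrm{nnz}(X)+m^\omega))$ operations.*

The proof is in Appendix B. By (3), the weights preserve $\sum_jh_K(x_j)$ for every $K\succeq0$. Taking $A$ small shows that they also preserve $\sum_jx_jx_j^\top$ within a factor $1\pm\varepsilon$ in the semidefinite order.

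### A.3 Reduction to the Effective Rank

Set $\rho=\lceil d/\varepsilon\rceil$. A machine starts with $V$ equal to the top $\rho$-dimensional left singular space of its block, or the whole space if $\rho\ge m$. Write $r_j=m_j-P_Vm_j$ and $c=\sum_j\|r_j\|$, and let $c_0$ be the initial value of $c$. Form
$$
C=\sum_{r_j\ne0}r_jr_j^\top/\|r_j\|.
$$
The machine stops if $c\le\varepsilon c_0/\sqrt n$, or if the top $\rho$ eigenvalues of $C$ sum to at most $\varepsilon^2c$. Otherwise it adds their eigenvectors to $V$ and repeats.

**Lemma 6.** *Each machine stops with $\dim V=O(\varepsilon^{-3}d\log(n/\varepsilon))$. For every model $K$ for $M$, padded with zeros,*
$$
\Big|\sum_{j=1}^nh_K(\tilde m_j)-\sum_{j=1}^nh_K(m_j)\Big|\le5\varepsilon F(K).
$$
*The truncation $K'$ of $K$ to its top $\rho$ eigenvalues satisfies $F(K')\le(1+\varepsilon)F(K)$.*

*Proof.* Since $\sqrt{a^2-b^2}\le a-b^2/(2a)$, each step multiplies $c$ by at most $1-\varepsilon^2/2$. This bounds the dimension.

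Let $k$ attain the minimum defining $d$. Let $\Pi$ project away from the top $k-1$ left singular vectors of $M$. Then $\operatorname{tr}(\Pi K\Pi)\le\sigma_k^2\nu(K)$. By interlacing, eigenvalue number $\rho+1$ of $K$ is at most
$$
\frac{\sigma_k^2\nu(K)}{\rho+2-k}\le\frac{\varepsilon\nu(K)}n.
$$
Consequently, for all $x$,
$$
0\le h_{K'}(x)-h_K(x)\le\frac{\varepsilon\nu(K)}{2n}. \tag{6}
$$
Since $\nu(K')\le\nu(K)$, this proves the last assertion.

Now fix a machine. Let $U$ be the range of $K'$, and let $p_j$ be the projection of $r_j$ onto $(U+V)\cap V^\perp$, a space of dimension at most $\rho$. We claim that
$$
\sum_j\|p_j\|\le2\varepsilon\sum_j\operatorname{dist}(m_j,U). \tag{7}
$$
The initial subspace minimizes the sum of squared distances, so $c_0\le\sqrt n\sum_j\operatorname{dist}(m_j,U)$. This gives (7) under the first stopping rule. Under the second, Cauchy–Schwarz gives
$$
\sum_j\|p_j\|\le\Big(c\sum_{r_j\ne0}\|p_j\|^2/\|r_j\|\Big)^{1/2}\le\varepsilon c.
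$$
Then $\sum_j\operatorname{dist}(m_j,U)\ge\sum_j\|r_j-p_j\|\ge(1-\varepsilon)c$, and (7) follows again.

The function $h_{K'}$ is 1-Lipschitz and invariant under orthogonal maps that fix $U+V$ pointwise. Remove $p_j$ from $m_j$, rotate $r_j-p_j$ onto the extra coordinate, and restore its length to $\|r_j\|$. This shows that
$$
|h_{K'}(\tilde m_j)-h_{K'}(m_j)|\le2\|p_j\|.
$$
Choosing $q\perp U$ in the definition of $h_{K'}$ gives $\operatorname{dist}(m_j,U)\le h_{K'}(m_j)$. Summing over machines, the error for $K'$ is at most $4\varepsilon\sum_jh_{K'}(m_j)$, which is at most $4\varepsilon F(K)$ by (6). Passing from $K'$ to $K$ changes the difference of the two sums by at most $\varepsilon\nu(K)/2\le\varepsilon F(K)$. ∎

### A.4 Proof of the Guarantee

Lemma 5 holds on all nonempty blocks with probability at least $1-1/n$. Let $\tilde F$ be the coordinator's model objective.

In the plain version, the coordinator's dictionary has Gram matrix $(1\pm\varepsilon)MM^\top$. It therefore has the same models as $M$, and $\nu$ changes by a factor $1\pm2\varepsilon$. In the reduced version, the models and $\nu$ are unchanged, and Lemma 6 applies. In both cases,
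$$
\tilde F(K)=(1\pm O(\varepsilon))F(K)\quad\text{for every model }K.
$$
Theorem 2 and Lemma 4 give $\tilde F(\hat K)\le(1+\varepsilon)\min\tilde F$. Hence $F(\hat K)\le(1+O(\varepsilon))\mathrm{OPT}$, and Lemma 4(ii) bounds the cost of the output. Rescale $\varepsilon$ by a constant.

The message sizes follow from Lemma 5 in dimension $m$ or $\dim V+1$. The rank bound follows from Lemma 6. For the time bound in (a), the coordinator runs $\tilde O(\varepsilon^{-2})$ rounds on $\tilde O(m/\varepsilon^2)$ columns. ∎

## B Proof of Lemma 5

### B.1 Constructing Layers

Discard zero vectors. Draw a uniform batch of $8m$ uncovered vectors, or all of them if fewer remain, and add it to the layer. Let $X_B$ be its matrix.

Consider a vector $x$ that is outside the span of the batch or has $\|X_B^+x\|>1$. Its leverage score in $[X_B,x]$ exceeds $1/2$. Leverage scores sum to at most $m$, so by exchangeability the expected fraction of such vectors is at most $2m/(8m+1)<1/4$.

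One Gaussian vector tests membership in the span. A Gaussian sketch with $O(\log n)$ rows distinguishes $\|X_B^+x\|\le1$ from $\|X_B^+x\|>2$ with high probability. Mark the accepted vectors as covered and repeat. With high probability, $O(\log n)$ batches finish the layer, each costing $\tilde O(\mathrm{nnz}(X)+m^\omega)$.

With high probability there are also only $O(\log n)$ halvings. This gives the size, weight and time bounds. All failure probabilities can be made smaller than any fixed power of $1/n$.

### B.2 One Halving, for Linear Forms

Let $J$ be the active set and $J'$ the set left after removing $k$ layers. Assume $J'$ is nonempty, so that $k\le n$. Let $\xi_j$ be independent random signs and take $p=C\log n$. For a vector $a$, define
$$
f(a)=\sum_{j\in J}\min\{1,\langle a,x_j\rangle^2\}.
$$
Let $u(a)\in\mathbb R^{J'}$ have entries $\langle a,x_j\rangle$ clipped to $[-1,1]$. Fix $c\ge1$, and put
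$$
\mathcal U_c=\{u(a):f(a)\le c\},\qquad\beta=c/k,\qquad\delta_0=\min(1,2\sqrt\beta).
$$

If $f(a)\le c$, some layer contributes at most $\beta$ to it. In that layer, the set $H$ of indices with $|\langle a,x_i\rangle|\ge1$ has size at most $\beta$. The remaining inner products form a vector $y$ with $\|y\|^2\le\beta$. Since the layer covers $J'$,
$$
(\langle a,x_j\rangle)_{j\in J'}=Ty+v.
$$
Here $T$ is the layer's coefficient matrix, whose rows have norm at most 2, and $v$ lies in the span of the columns of $T$ indexed by $H$. If $\beta<1$, then $H$ is empty. Thus always $\|u(a)\|_\infty\le\delta_0$.

We claim that the $\ell_\infty$ covering numbers satisfy
$$
\log\mathcal N(\mathcal U_c,\delta)\lesssim\beta\delta^{-2}\log n\qquad(0<\delta\le\delta_0). \tag{8}
$$
There are three choices to count.

- Choosing the layer and $H$ contributes at most $\log k+\beta\log(n+1)$.
- The dual Sudakov inequality [18] says that the Euclidean unit ball has $\log\mathcal N\lesssim\delta^{-2}(\mathbb E|g|)^2$ in any seminorm $|\cdot|$, where $g$ is standard Gaussian. As $\mathbb E\|Tg\|_\infty\lesssim\sqrt{\log n}$, approximating $Ty$ within $\delta/2$ contributes $O(\beta\delta^{-2}\log n)$.
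- Fix such an approximation $z$. The hyperplanes on which some $z_j+v_j$ hits a grid of mesh at most $\delta/2$ in $[-1,1]$ cut the space of $v$ into at most $O(n/\delta)^{|H|}$ faces. On each face, every clipped coordinate varies by at most $\delta/2$.

For $\delta\le\delta_0$, each contribution is $O(\beta\delta^{-2}\log n)$. This proves (8).

Consider the process $Y_u=\sum_{j\in J'}\xi_ju_j^2$. Since $\|u\|^2\le c$, its increments are subgaussian with parameter $2\sqrt c\,\|u-u'\|_\infty$. Chain from $u=0$ through the dyadic scales between $\delta_0$ and $\delta_0/n$. By (8), the largest increment at scale $\delta$ has $L_p$ norm
$$
\lesssim\sqrt c\,\delta\sqrt{\beta\delta^{-2}\log n+p}\lesssim\sqrt{c\beta\log n}.
$$
The remainder after the last scale is at most $2\sqrt{cn}\,\delta_0/n$. Therefore
$$
\Big\|\sup_{u\in\mathcal U_c}|Y_u|\Big\|_{L_p}\lesssim c\,\eta,\qquad\eta:=\frac{\log^{3/2}n}{\sqrt k}.
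$$

Let $\zeta=\sup_{f(a)>0}|Y_{u(a)}|/f(a)$. If $f(a)<1/2$, we may scale $a$ until $f(a)=1/2$. No term is capped, so the ratio is unchanged. It thus suffices to consider the $O(\log n)$ dyadic values $c\in[1,2n]$. Taking a maximum over them costs a constant factor in $L_p$, so $\|\zeta\|_{L_p}\lesssim\eta$.

### B.3 From Linear Forms to Matrices

Put $f(A)=\sum_{j\in J}\min\{1,\|Ax_j\|^2\}$. Define $\psi(s)=\mathbb E\min(1,s\gamma^2)$ for a standard normal $\gamma$. Then $\psi(s)\le\min(1,s)$ and
$$
\psi(\|Ax\|^2)=\mathbb E_g\min\{1,\langle A^\top g,x\rangle^2\}.
$$
Averaging the scalar bound over $g$ gives, for every $A$,
$$
\Big|\sum_{j\in J'}\xi_j\psi(\|Ax_j\|^2)\Big|\le\zeta f(A).
$$

The function $\psi$ is increasing, and on $[0,1]$ its derivative is at least $\mathbb E[\gamma^2\mathbf 1_{|\gamma|<1}]>1/6$. Hence $\min(1,s)=\varphi(\psi(s))$ for a 6-Lipschitz function $\varphi$ with $\varphi(0)=0$.

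By the contraction principle [18, Theorem 4.12], applying such a function to each coordinate increases the $L_p$ norm of an absolute Rademacher supremum by a factor of at most 12. Thus
$$
\Big\|\sup_{f(A)\le c}\Big|\sum_{j\in J'}\xi_j\min\{1,\|Ax_j\|^2\}\Big|\Big\|_{L_p}\lesssim c\,\eta.
$$
Apply the same dyadic argument and Markov's inequality. With probability at least $1-e^{-p}$, the signed sum is $O(\eta)f(A)$ for all $A$.

A halving multiplies the weight of $j\in J'$ by $1+\xi_j$. It therefore changes the total weighted sum by a factor $1\pm O(\eta)$. Over $O(\log n)$ halvings, the relative error is $O(\log^{5/2}n/\sqrt k)\le\varepsilon$. ∎

## C Proof of Theorem 2

Write $\|S\|_\lambda=\sum_j\lambda_j\|s_j\|$.

### C.1 Analysis of Clipping

**Lemma 7.** *Choose $\tau$ so that $N(2/3)^\tau\le\kappa^2/4$. Then Clip yields $Q$ and a decomposition $R=L+S$ with*
$$
\|Q\|\le\tau,\qquad\|q_j\|\le\tau\lambda_j,\qquad\|L\|_*+\|S\|_\lambda\le\langle Q,R\rangle.
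$$

*Proof.* If $R=0$, return zeros. Otherwise we show by induction that $\|R_i\|\le\mu_i$ and $\|(R_i)_j\|\le\lambda_j\mu_i$. Both hold initially. The matrix $B$ is a contraction, and $\sigma(1-\sigma^2/(3\mu_i^2))\le2\mu_i/3$ for $\sigma\in[0,\mu_i]$. Multiplication by $E$ preserves this spectral bound and enforces the column bounds.

We have $R_i=A_iRE_i$, where $A_i$ is a contraction and $E_i$ is a diagonal contraction. So $Q_i=A_i^\top R_iE_i/\mu_i$ has spectral norm at most one, and its column $j$ has norm at most $\lambda_j$. Moreover,
$$
\langle Q_i,R\rangle=\|R_i\|_F^2/\mu_i=:v_i.
$$

Assign $(I-B)R_i$ to $L$. Its nuclear norm is the sum of the cubed singular values of $R_i$ divided by $3\mu_i^2$, which is at most $v_i/3$.

Assign $BR_i(I-E)$ to $S$. Since $\lambda(s-\lambda\mu)_+\le s^2/(4\mu)$, its cost is at most $\|R_i\|_F^2/(4\mu_{i+1})=3v_i/8$.

Finally assign $R_\tau$ to $L$, at cost at most $N\mu_\tau\le\kappa^2\mu_0/4=v_0/4$. The total cost is at most $\sum_iv_i=\langle Q,R\rangle$. ∎

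### C.2 Including the Dictionary

Diagonalize $DD^\top$ and rotate the rows. We may then assume that $D=\Sigma$ is an $m\times m$ nonnegative diagonal matrix. Indeed, the dual constraints are unchanged, and a solution $W$ for $\Sigma$ gives $Z=D^+\Sigma W$ with $\|Z\|_*\le\|W\|_*$. Put
$$
|Q|^\circ=\max\{\|\Sigma Q\|,\ \max_j\|q_j\|/\lambda_j\}.
$$

**Lemma 8.** *There is $\alpha=O(\log^{3/2}N)$ such that, given $R$, we can find in $O(\log N)$ rounds a matrix $Q$ and a decomposition $R=\Sigma W+S$ with*
$$
|Q|^\circ\le\alpha,\qquad\|W\|_*+\|S\|_\lambda\le\langle Q,R\rangle.
$$

*Proof.* Let $a=(\sum_j\lambda_j^2)^{-1/2}$ and $b=1/\min_j\lambda_j$. Group the rows by their diagonal entry $\sigma$ of $\Sigma$, and treat the groups in parallel. Below, matrices are restricted to the group.

- For $\sigma\le a$, take $W=0$, $S=R$ and $q_j=\lambda_jr_j/\|r_j\|$, with $q_j=0$ if $r_j=0$. Then $\|\Sigma Q\|\le a\|Q\|_F\le1$.
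- For $\sigma>b$, apply Lemma 7 to $\Sigma^{-1}R$ with unit weights, obtaining a dual matrix $Y$. Take $W=\Sigma^{-1}R$, $S=0$ and $Q=\Sigma^{-1}Y$. The cost bound holds because $\|\cdot\|_*\le\|\cdot\|_{2,1}$.
- Divide the other rows into $O(\log N)$ bands $\sigma\in(s,2s]$ with $s\ge a$. Apply Lemma 7 to $R$ with weights $s\lambda_j\ge N^{-3/2}$, obtaining $R=L+S$ and $Y$. Take $W=\Sigma^{-1}L$ and $Q=Y/s$.

In every group, the cost is at most $\langle Q,R\rangle$, and $|Q|^\circ\le2\tau=O(\log N)$. Stacking the groups adds the inner products and at most adds the costs. It multiplies the bound on $|Q|^\circ$ by the square root of the number of groups.

Each step of Clip needs only the Gram matrix $R_iR_i^\top$ from other machines. ∎

### C.3 Boosting the Accuracy

Represent a pair $(W,S)$ by the block-diagonal matrix
$$
U=\operatorname{diag}(W,\lambda_1s_1,\dots,\lambda_ns_n).
$$
Its cost is $\|U\|_*$. The map $\mathcal AU=\Sigma W+S$ has adjoint
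$$
\mathcal A^*Q=\operatorname{diag}(\Sigma Q,q_1/\lambda_1,\dots,q_n/\lambda_n),
$$
so $\|\mathcal A^*Q\|=|Q|^\circ$. On this block-diagonal space, define
$$
\Phi(Y)=\frac1\eta\log\operatorname{tr}\exp\left(\eta\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}\right),\qquad\eta=\frac{\varepsilon}{\alpha^2}.
$$
We have $\Phi(Y)\ge\|Y\|$ and $\Phi(0)\le\eta^{-1}\log(2N^2)$. The standard smoothing bounds [21] are
$$
\|\nabla\Phi(Y)\|_*\le1,\qquad
\Phi(Y+H)\le\Phi(Y)+\langle\nabla\Phi(Y),H\rangle+\tfrac\eta2\|H\|^2.
$$

To test a value $g>0$, set $Y_0=0$ and repeat the following at most $T=\lceil2\alpha^2\varepsilon^{-2}\log(2N^2)\rceil$ times.

1. Set $U_i=g\nabla\Phi(Y_i)$ and $R_i=X-\mathcal AU_i$. Apply Lemma 8 to $R_i$, obtaining $Q_i$.
2. If $\langle Q_i,R_i\rangle\le\varepsilon g$, add the decomposition of $R_i$ to $U_i$ and stop. The result is feasible and costs at most $(1+\varepsilon)g$.
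3. Otherwise set $Y_{i+1}=Y_i+\mathcal A^*Q_i$.

If the test never stops, then for every $i$,
$$
\langle Q_i,X\rangle>\varepsilon g+g\langle\mathcal A^*Q_i,\nabla\Phi(Y_i)\rangle
\ge g\big(\varepsilon/2+\Phi(Y_{i+1})-\Phi(Y_i)\big).
$$
Sum these inequalities and put $\bar Q=\sum_iQ_i$. Since $\varepsilon T/2\ge\Phi(0)$, we obtain $\langle\bar Q,X\rangle>g|\bar Q|^\circ$. Thus $\bar Q/|\bar Q|^\circ$ is dual feasible with value greater than $g$.

One application of Lemma 8 to $X$ gives primal and dual values within a factor $\alpha$. Bisection on $\log g$ narrows this factor to $(1+\varepsilon)^2$ in $O(\log(N/\varepsilon))$ tests. Each test takes $O(T\log N)=O(\varepsilon^{-2}\log^5N)$ rounds. Rescale $\varepsilon$ by a constant.

Finally, $\nabla\Phi$ replaces each singular value $\sigma$ of each block by $2\sinh(\eta\sigma)$, divided by the trace in the definition of $\Phi$. Computing it requires one $m\times m$ Gram matrix, its eigendecomposition and one scalar sum. All remaining operations act column by column. ∎

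## D Proof of Theorem 3

The proof uses round elimination, in the style of [24]. Assume $t$ is large. Set $s=\lceil C\log(tb)\rceil$ and $\Delta=\lfloor\sqrt t/(4\Gamma s)\rfloor$. We may assume $\Delta\ge2$.

### D.1 The Instance

There are $\Delta$ levels of $t^6$ rows each. Every block $Z_i$ is square, with diagonal entries $z_i(a)$.

Machine $i$ holds a tree with $\Delta$ levels. A node at level $\ell$ is labeled by $2s$ rows of that level. Each internal node has one child for every $s$-element subset of its label. A root-to-leaf path $\pi$ defines a set of rows, consisting of the chosen subsets and the leaf label. Put
$$
f_i(Z_i)=\max_\pi\Big(1-\sum_{a\in\pi}z_i(a)\Big)_+.
$$

Choose a uniform $s$-set $H_\ell$ at each level. For each machine, independently choose a uniform $s$-set $P_{i\ell}$ disjoint from $H_\ell$. The machine's *special path* has label $H_\ell\cup P_{i\ell}$ at level $\ell$, and continues to the child indexed by $P_{i\ell}$. All other labels are independent and uniform. Viewed alone, each tree has independent uniform labels, and its special path is uniform given the tree.

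### D.2 A Good Solution Locates the Last Set

Every path meets $\bigcup_\ell H_\ell$. Taking each $Z_i$ to be the diagonal indicator of this union therefore gives cost $\Delta s\sqrt t$. So a $\Gamma$-approximate solution costs at most $t/4$.

With probability at least $0.99$, the sets $P_{i\ell}$ are pairwise disjoint. Testing against a matrix with unit rows supported on the diagonal entries gives
$$
\|[Z_1,\dots,Z_t]\|_*\ge\sum_a\Big(\sum_iz_i(a)^2\Big)^{1/2}.
$$
Hence some machine satisfies
$$
f_i(Z_i)+\sum_\ell\sum_{a\in P_{i\ell}}|z_i(a)|\le\tfrac14.
$$
Its special path then forces $z_i(a)\ge1/(2s)$ for some $a\in H_\Delta$. Each machine has at most $st/2\le t^2$ diagonal entries this large.

In one extra round, each machine announces up to $t^2$ such rows. With probability at least $0.6$, the transcript now contains a list of at most $t^3$ rows that meets $H_\Delta$. Messages have at most $b'=b+O(t^2\log t)$ bits.

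### D.3 Eliminating Rounds

Fix the protocol's randomness so as to preserve its success probability. Let $\Theta=(H_1,P_{11},\dots,P_{t1})$. Let $Y$ consist of the special subtrees below the roots, together with $H_2,\dots,H_\Delta$. Then $Y$ is an instance with one level fewer, independent of $\Theta$.

Let $\Pi_i$ be machine $i$'s first message. Given its root label, its $\binom{2s}s$ subtrees are independent, and the index of the special one is uniform and independent of them. Hence $I(\Pi_i;Y\mid\Theta)\le b'/\binom{2s}s$. The messages are independent given $(Y,\Theta)$, so
$$
I(\Pi;Y\mid\Theta)\le tb'\Big/\binom{2s}s.
$$
For large $C$, Pinsker's inequality shows that $(\Theta,\Pi)$ is within total variation distance $1/(10t)$ of being independent of $Y$.

Given the smaller instance $Y$, the machines can therefore sample $(\Theta,\Pi)$ publicly. Each then samples its other subtrees privately, conditional on $\Theta$, its own message and its own special subtree, and continues from round two. This removes one round and one level, and loses at most $1/(10t)$ in success probability.

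Suppose the original protocol had at most $\Delta-2$ rounds. Eliminating all rounds, including the extra one, leaves a list that is independent of the input and meets $H_\Delta$ with probability at least $1/2$. But such a list succeeds with probability at most $t^3s/t^6<1/2$. Thus at least $\Delta-1$ rounds are required. ∎
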